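# Limited-memory variable metric methods with exact line searches: from quadratic termination to the square-root rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the variationally-derived limited-memory methods of Vlček and Lukšan terminate on strictly convex quadratics. We give a parameter rule within the hypotheses of their theorem that also has, up to logarithmic factors, the iteration complexity of linear conjugate gradients on every twice continuously differentiable function with $0\prec\mu I\preceq\nabla^2f\preceq LI$. Relative accuracy $\varepsilon$ is reached in $O(\sqrt\kappa\,\log^2(2\kappa)\log(2\kappa/\varepsilon))$ iterations, where $\kappa=L/\mu$. The rule needs at least four stored columns, the bounds $\mu$ and $L$, and trial line searches, whose number per iteration is logarithmic if the Hessian is Lipschitz continuous. In two variables the same bound holds for every admissible choice of parameters, and for BFGS and DFP with exact line searches. The exponent $1/2$ cannot be lowered for this family in any dimension $N\ge2$.

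**Keywords:** Unconstrained minimization, variable metric methods, limited-memory methods, exact line search, quadratic termination, worst-case complexity

## 1 Introduction

This report extends the quadratic termination theorem of Vlček and Lukšan [14, Theorem 2.7] by a complexity guarantee for nonquadratic functions. We consider variable metric (VM) iterations
$$x_{k+1}=x_k+s_k,\qquad s_k=t_kd_k,\qquad d_k=-H_kg_k,$$
where $g_k=\nabla f(x_k)$ and $t_k$ minimizes $f(x_k+td_k)$. Throughout, $f:\mathcal R^N\to\mathcal R$ is twice continuously differentiable and
$$\mu I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x,\qquad \mu>0,\qquad \kappa=L/\mu. \tag{1.1}$$
Its minimizer is $x^*$ and its minimum is $f^*$. We write $f_k=f(x_k)$, $E_k=f_k-f^*$, $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. If $g_k=0$, the method stops and all later errors are zero. The letter $C$ denotes absolute constants, which we do not try to optimize.

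In Section 2 we choose the parameters of the family in [14] so that quadratic termination is retained and
$$E_k\le\varepsilon E_0\quad\text{for}\quad k\ge C\sqrt\kappa\,\log^2(2\kappa)\log(2\kappa/\varepsilon),\qquad 0<\varepsilon<1. \tag{1.2}$$
The rule uses $m\ge4$ stored columns, the numbers $\mu$ and $L$, and trial line searches, which are counted separately. Once three independent gradients have appeared, $O(\sqrt\kappa\log(2/\varepsilon))$ further iterations suffice. For $N=2$, (1.2) holds for all admissible parameters. In Section 3 we show that no admissible parameters give a smaller power of $\kappa$.

## 2 Limited-memory methods with the square-root rate

We start by recalling the family. For $r^Ty_k\ne0$ let $V_r=I-ry_k^T/r^Ty_k$. The matrices are $H_0=I$ and
$$H_{k+1}=U_{k+1}U_{k+1}^T+\zeta_kV_{q_k}V_{q_k}^T, \tag{2.1}$$
$$U_{k+1}U_{k+1}^T=\varrho_k\frac{s_ks_k^T}{b_k}+\gamma_kV_{p_k}U_kP_kU_k^TV_{p_k}^T. \tag{2.2}$$
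Here $U_k$ has $\min(k,m)$ columns, so the last term of (2.2) is absent for $k=0$. Further, $P_k=I$ for $k<m$ and $P_k=I-z_kz_k^T/z_k^Tz_k$ for $k\ge m$. Put $\mathcal S_k=\operatorname{range}[U_k,s_k]$. We call the parameters *admissible* if

- $\zeta_k,\varrho_k,\gamma_k>0$, and $z_k\in\mathcal R^m$ satisfies $z_k^Tz_k=(\varrho_k/\gamma_k)b_k$;
- $p_k\in\mathcal S_k$ and $p_k^Ty_k\neq0$;
- $q_0=s_0$, $q_k\in\operatorname{span}\{s_k,U_kU_k^Ty_k\}$ and $q_k^Ty_k\ne0$.

Theorem 2.7 of [14] states that, with admissible parameters and exact line searches, a strictly convex quadratic is minimized in at most $N$ iterations. Its proof shows that the iterates are those of conjugate gradients. It gives no information about other functions.

For functions satisfying (1.1), the optimal dimension-independent complexity of first-order methods has order $\sqrt\kappa\log(1/\varepsilon)$, see [9], [10]. The closest result known to us is that of Karimi and Vavasis [7], who combine this order with quadratic termination by switching between conjugate gradient steps and Nesterov's steps. Accelerated schemes with quasi-Newton matrices, such as [6], also leave the form of a VM line search method. For BFGS with exact line searches, the global linear factor in [5] is $1-c/\kappa$, and the later superlinear phase depends on the dimension and on the smoothness of the Hessian. Negative results for conjugate gradient and subspace methods with exact searches are given in [2] and [8]. We are not aware of an earlier bound of type (1.2) for a method that uses both an exact line search and the quasi-Newton condition in every iteration.

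These two requirements restrict the directions. Since $V_r^Ty_k=0$, we have $H_{k+1}y_k=\varrho_ks_k$. The matrix $H_{k+1}$ is positive definite, because the null space of $V_{q_k}^T$ is spanned by $y_k$ and $y_k^TH_{k+1}y_k=\varrho_kb_k>0$. Hence
$$g_k^Td_k<0,\qquad g_{k+1}^Ts_k=0,\qquad d_{k+1}^Ty_k=0. \tag{2.3}$$
By induction, $\mathcal S_k\subset\operatorname{span}\{g_0,\dots,g_k\}$. Therefore, as long as the gradients lie in a plane, (2.3) determines the iterates and the parameters have no influence on them.

In Section 2.1 we prove that the rate (1.2) is automatic in this situation. In Section 2.2 we show that a third dimension allows a search line to be aimed at a prescribed point. Section 2.3 gives the parameter rule and Section 2.4 the main theorem.

We often drop the index $k$ and write $+$ for $k+1$. For $d\neq0$ we put $\hat d=d/|d|$. We use the standard consequences of (1.1), see [10]:
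$$f(x')-f(x)-\nabla f(x)^T(x'-x)\ge\max\Big\{\frac\mu2|x'-x|^2,\ \frac1{2L}|\nabla f(x')-\nabla f(x)|^2\Big\}, \tag{2.4}$$
$$2\mu\,(f(x)-f^*)\le|\nabla f(x)|^2\le2L\,(f(x)-f^*). \tag{2.5}$$

### 2.1 Iterations in a plane

The following theorem uses only (2.3). It therefore covers the whole family, as well as BFGS, DFP, limited-memory BFGS and the Polak–Ribière method with exact line searches. Convergence in two variables was studied by Powell [12], and (2.8) below is a planar form of his angle recurrence in [11].

**Theorem 2.1.** *Let $N=2$ and let (1.1) hold. Then every line search method satisfying (2.3) satisfies (1.2).*

**Proof.** It suffices to show that
$$E_K>E_0/(2\kappa)\quad\text{implies}\quad K\le C\sqrt\kappa\log^3(2\kappa).$$
Indeed, (2.3) also holds when we start from any later iterate, so this statement can be applied $\lceil\log(1/\varepsilon)/\log(2\kappa)\rceil$ times. Assume $E_K>E_0/(2\kappa)$, so that $g_0,\dots,g_K\ne0$. We assign to many iterations disjoint sets of pairs (function value, gradient), and compare their measures with the total measure available.

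(a) *Basic relations.* Put $\delta_k=f_k-f_{k+1}$ and $\sigma_k=|y_k||s_k|/b_k$. By (2.3) and (2.4),
$$\max\{\mu|s_k|^2/2,\ |y_k|^2/(2L)\}\le\delta_k\le b_k.$$
Taking the geometric mean of the two lower bounds, we get
$$\delta_k\ge\frac{\sigma_k}{2\sqrt\kappa}\,b_k,\qquad 1\le\sigma_k\le2\sqrt\kappa. \tag{2.6}$$
Both $g_{k+2}$ and $y_k$ are orthogonal to $s_{k+1}$, and $g_{k+1}$ is orthogonal to $s_k$. In the plane this gives
$$g_{k+2}=\lambda_ky_k,\qquad |\det(y_k,g_{k+1})|=|y_k||g_{k+1}|/\sigma_k \tag{2.7}$$
for some real $\lambda_k$. Consequently
$$|\det(y_{k+1},g_{k+2})|=|\det(g_{k+1},g_{k+2})|=|g_{k+1}||g_{k+2}|/\sigma_k.$$
Comparison with (2.7) at index $k+1$ yields
$$\nu_k:=|y_k|/|g_k|=\sigma_k/\sigma_{k-1},\qquad 1\le k\le K-1. \tag{2.8}$$

(b) *Selection of indices.* Let $l=\lfloor\log_2(2\sqrt\kappa)\rfloor+1$. By (2.6) and (2.8), any $l$ consecutive numbers $\nu_k$ include one that is at least $1/2$ and one that is at most $2$.

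Form $\lfloor(K-1)/(2l)\rfloor$ disjoint blocks of $2l$ consecutive indices from $1,\dots,K-1$. In the first half of each block take $i$ with $\nu_i\ge1/2$, and let $k+1$ be the first index after $i$ with $\nu_{k+1}\le2$. Then $k$ and $k+1$ belong to the block, and $\nu_k\ge1/2$. For each index $k$ selected in this way, $|g_{k+1}|\le3|y_k|$ and $|g_{k+2}|\le3|g_{k+1}|$. Thus
$$\omega:=\frac{|g_{k+1}|}{3|y_k|}\le1,\qquad|\lambda_k|\le9\omega.$$

(c) *A parallelogram of gradients.* For a selected $k$, let $\Pi_k$ consist of the vectors
$$g=g_{k+1}-\alpha y_k+\beta y_{k+1}=\alpha g_k+(1-\alpha-\beta)g_{k+1}+\beta g_{k+2}$$
with $\omega/8\le\alpha\le\omega/4$ and $1/8\le\beta\le1/4$. They satisfy $|g_{k+1}|/3\le|g|\le2|g_{k+1}|$. By (2.7), $|\det(y_k,y_{k+1})|=|y_k||g_{k+1}|/\sigma_k$, so $\Pi_k$ has area $|g_{k+1}|^2/(192\sigma_k)$. Hence
$$\int_{\Pi_k}\frac{dg}{|g|^2}\ge\frac1{768\,\sigma_k}. \tag{2.9}$$

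(d) *The levels at which these gradients occur.* By (1.1), $\nabla f$ is a homeomorphism of the plane. Put $F(g)=f((\nabla f)^{-1}(g))$ and $B=b_k+\delta_{k+1}$. Define the nonnegative functions
$$D_i(x)=f(x)-f_{k+i}-g_{k+i}^T(x-x_{k+i}),\qquad i=0,1,2.$$
Their values at $x_{k+1}$ are $b_k-\delta_k$, $0$ and $\delta_{k+1}$.

Let $g\in\Pi_k$. The point $x=(\nabla f)^{-1}(g)$ minimizes the convex function $\alpha D_0+(1-\alpha-\beta)D_1+\beta D_2$, whose value at $x_{k+1}$ is at most $B/4$. Therefore
$$D_0(x)\le2B/\omega,\qquad D_1(x)\le B/2,\qquad D_2(x)\le2B.$$
The function $f-D_2+\lambda_k(D_1-D_0)$ has gradient $g_{k+2}-\lambda_ky_k=0$. Evaluating it at $x$ and at $x_{k+1}$ gives
$$F(g)-f_{k+2}=D_2(x)+\lambda_k\big(D_0(x)-D_1(x)\big)-\lambda_k(b_k-\delta_k).$$
It follows that $|F(g)-f_{k+2}|\le2B+18B+9B=29B$.

The interval $I_k=(f_{k+2},f_k)$ has length at most $B$, and $|g|^2\le36|y_k|^2\le72LB$. Thus
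$$|t-F(g)|+|g|^2/L\le102B\qquad\text{for }(t,g)\in I_k\times\Pi_k. \tag{2.10}$$

(e) *Counting.* Consider the measure
$$\frac{dt\,dg}{|g|^2\,\big(|t-F(g)|+|g|^2/L\big)}.$$
By (2.6), the length of $I_k$ is at least $\sigma_kB/(2\sqrt\kappa)$. By (2.9) and (2.10), the measure of $I_k\times\Pi_k$ is therefore at least $1/(C\sqrt\kappa)$. These sets are disjoint, since the selected intervals $I_k$ are disjoint.

By (2.5), all of them lie in the region
$$f^*\le t\le f_0,\qquad \mu E_0/(9\kappa)\le|g|^2\le8LE_0.$$
Integrating first over $t$, we see that this region has measure at most $2\log(1+9\kappa^2)\cdot\pi\log(72\kappa^2)$. Hence $\lfloor(K-1)/(2l)\rfloor\le C\sqrt\kappa\log^2(2\kappa)$, which proves the claim. □

### 2.2 Choice of the vector parameters

In the rest of Section 2 we take $q_k=s_k$. Since $s^Tg_+=0$,
$$d_+=-\zeta V_sg_+-\gamma\,(V_pUP)(V_pUP)^Tg_+. \tag{2.11}$$
By (2.2), $\operatorname{range}U_+=\operatorname{span}\{s\}+\operatorname{range}(V_pUP)$. Thus $d_++\zeta g_+\in\operatorname{range}U_+$, and so
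$$g_k\in\mathcal S_k\quad\text{for all }k. \tag{2.12}$$
The next lemma uses $z$ to keep a subspace in memory and $p$ to select a direction in it.

**Lemma 2.1.** *Let $m\ge4$ and $k\ge1$. Let $\mathcal T$ be a subspace of dimension at most three with $s\in\mathcal T\subset\mathcal S_k$, and put $\mathcal Z=\mathcal T\cap y^\perp$. There is an admissible $z$ (none is needed for $k<m$) with the following properties.*

*(a) If $p=s$, then $\mathcal T\subset\operatorname{range}U_+$.*

*(b) Suppose that $U^Ty\ne0$, $e\in\mathcal Z$ and $g_+^Te<0$. Then $p=s/b+\lambda e$ is admissible, and $\mathcal T\subset\operatorname{range}U_+$ for all but at most one $\lambda$. For fixed $\zeta,\varrho,\gamma$ we have $\hat d_+\to\hat e$ as $\lambda\to\infty$.*

**Proof.** Put $Y=V_sU$ and $a=U^Ty$. The matrix $V_s$ projects along $s$ onto $y^\perp$. Hence $\mathcal T=\operatorname{span}\{s\}\oplus\mathcal Z$ and $\mathcal Z\subset\operatorname{range}Y$. Choose a subspace $\mathcal C$, of dimension at most two, that $Y$ maps bijectively onto $\mathcal Z$.

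For $k\ge m$, take $z$ of the required length and orthogonal to both $\mathcal C$ and $a$. This is possible because $m\ge4$. In all cases $P$ fixes $a$ and every vector of $\mathcal C$. Thus $YP\mathcal C=\mathcal Z$, which proves (a).

In (b) we have $p\in\mathcal S_k$, $p^Ty=1$ and $V_pUP=YP-\lambda ea^T$. Write $e=Yh$ with $h\in\mathcal C$. On $\mathcal C$ the matrix $V_pUP$ acts as $Y(I-\lambda ha^T)$, so it maps $\mathcal C$ onto $\mathcal Z$ unless $\lambda a^Th=1$. Finally, (2.11) gives
$$d_+/\lambda^2\to-\gamma|a|^2(e^Tg_+)\,e,$$
which is a positive multiple of $e$. □

To search from $x_+$ towards a point $c$, we need $y^T(c-x_+)=0$ by (2.3). This can be arranged, to any accuracy, by the preceding step.

Fix points $x$ and $c$. For a unit vector $d$, let $X(d)$ be the minimizer of $f$ on the whole line $x+\mathcal Rd$, and put
$$G(d)=\int_0^1\nabla^2f\big(x+\theta(X(d)-x)\big)\,d\theta,\qquad
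\psi_{x,c}(d)=\frac{d^TG(d)\,(c-X(d))}{d^TG(d)\,d}.$$
If $d$ is a descent direction, the step $s=X(d)-x$ has gradient difference $y=G(d)s$. In that case
$$\psi_{x,c}(d)=|s|\,\frac{y^T(c-X(d))}{s^Ty}, \tag{2.13}$$
so one line search evaluates $\psi_{x,c}(d)$ without second derivatives.

**Lemma 2.2.** *The function $\psi_{x,c}$ is continuous and odd on the unit sphere. If $\mathcal Z$ is a two-dimensional subspace not orthogonal to $\nabla f(x)$, and $r>0$, then there is a unit vector $e\in\mathcal Z$ with $\nabla f(x)^Te<0$ and $|\psi_{x,c}(e)|<r$.*

**Proof.** By (1.1) and the implicit function theorem, $X$ is continuously differentiable. Hence $G$ and $\psi_{x,c}$ are continuous. The functions $X$ and $G$ are even, so $\psi_{x,c}$ is odd and has a zero $e_0$ on the unit circle of $\mathcal Z$.

After a change of sign, $\nabla f(x)^Te_0\le0$. Since $\mathcal Z$ is not orthogonal to $\nabla f(x)$, the vector $e_0$ is a limit of descent directions on this circle. □

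Such a vector $e$ is found in finitely many trials by bisection on a half circle. Division points are taken in the middle third of the current arc and not orthogonal to $\nabla f(x)$. Ascent directions are evaluated by oddness.

### 2.3 The parameter rule

We aim the search lines at the points of Nesterov's scheme [10]. The idea of replacing such a prescribed point by one that satisfies an orthogonality condition is known, see [9] and the general treatment by Drori and Taylor [4]. Put
$$\tau=1/\sqrt\kappa,\qquad r_j=\frac{(1-\tau/2)^j|g_0|}{2\kappa L},\qquad \eta_j=\sqrt\kappa\,|g_0|\,r_j.$$
We keep auxiliary points $u_j$ and $v_j$, and the target $c_j=(u_j+\tau v_j)/(1+\tau)$. To *accept* a point $x$ with gradient $g$ means to set
$$u_{j+1}=x-g/L,\qquad v_{j+1}=(1-\tau)v_j+\tau(x-g/\mu) \tag{2.14}$$
and to increase $j$ by one. Acceptance does not alter the iterate. Let $k_0\le\infty$ be the first index $k$ for which $g_0,\dots,g_k$ span a space of dimension three.

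**Algorithm 2.1.** Use (2.1)–(2.2) with $m\ge4$, exact line searches, $q_k=s_k$ and arbitrary $\gamma_k,\varrho_k>0$. Take $z_k$ from Lemma 2.1 for the subspace $\mathcal T$ specified below. Unless stated otherwise, $p_k=s_k$ and $\zeta_k>0$ is arbitrary.

For $k<k_0$, take $\mathcal T=\mathcal S_k$. On reaching $x_{k_0}$, set $j=0$ and $u_0=v_0=x_{k_0}$, and accept $x_{k_0}$.

For $k\ge k_0$, perform the line search and put $w=c_j-x_+$. Take a three-dimensional $\mathcal T\subset\mathcal S_k$ containing $s$, $w$ and $v_j-x_+$, and put $\mathcal Z=\mathcal T\cap y^\perp$. Then use the first case that applies.

1. If $g_+^Tw\ge-\eta_j$, accept $x_+$.
2. If $U^Ty=0$, put $e=-U_+U_+^Tg_+$. Take $\zeta$ so small that $|\hat d_+-\hat e|<1/\kappa$.
3. If $|s||y^Tw|/b<r_j$, put $e=V_sw$. Take $p=s/b+\lambda e$, with $\lambda$ so large that $\operatorname{dist}(w,\mathcal Rd_+)<r_j$.
4. Otherwise, find a unit descent direction $e\in\mathcal Z$ with $|\psi_{x_+,c_j}(e)|<r_j/2$. Take $p=s/b+\lambda e$, with $\lambda$ so large that $|\psi_{x_+,c_j}(\hat d_+)|<r_j$ and $|\hat d_+-e|<1/\kappa$.

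In cases 3 and 4, avoid the exceptional value of $\lambda$ in Lemma 2.1(b). Only case 4 needs trial line searches.

**Lemma 2.3.** *Algorithm 2.1 is well defined and its parameters are admissible. After each accepted iterate, the algorithm accepts another one or stops within four iterations.*

**Proof.** For $k<k_0$, Lemma 2.1(a) gives $\mathcal S_k\subset\mathcal S_{k+1}$; for $k=0$ this is immediate from (2.2). By (2.12), $\mathcal S_k=\operatorname{span}\{g_0,\dots,g_k\}$ for $k\le k_0$.

We show by induction that, at the start of each iteration $k\ge k_0$,
$$\dim\mathcal S_k\ge3,\qquad v_j,\,c_j\in x_k+\mathcal S_k. \tag{2.15}$$
For $k=k_0$ this follows from (2.12) and (2.14). If (2.15) holds, the required $\mathcal T$ exists and $\dim\mathcal Z=2$.

Outside case 1 we have $V_sw\in\mathcal Z$ and $g_+^TV_sw=g_+^Tw<0$. Each of the remaining cases can then be carried out.

- In case 2, $w\in\operatorname{range}U_+$ implies $e\ne0$, and $d_+\to e$ as $\zeta\to0$.
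- In case 3, $|w-e|=|s||y^Tw|/b<r_j$, so Lemma 2.1(b) provides $\lambda$.
- In case 4, Lemma 2.2 provides $e$. Lemma 2.1(b) and the continuity of $\psi$ provide $\lambda$.

In every case $\mathcal T\subset\operatorname{range}U_+\subset\mathcal S_{k+1}$. If $x_+$ is accepted, the new auxiliary points lie in $x_++\operatorname{span}\{v_j-x_+,g_+\}$. By (2.12), relation (2.15) is preserved.

It remains to follow the order of the cases. After case 2 or 4 we have $e\in\operatorname{range}U_+$ and $y_+=Gs_+$, where $\mu I\preceq G\preceq LI$. Hence
$$\hat e^Ty_+\ge|s_+|\,\big(\mu-L|\hat d_+-\hat e|\big)>0.$$
Thus $U_+^Ty_+\neq0$, and case 2 cannot come next. By (2.13), case 4 is therefore followed by case 1 or 3.

By (2.5) and the decrease of $f$, all gradients satisfy $|g_k|\le\sqrt\kappa|g_0|$. After case 3, the orthogonality of $g_{k+2}$ and $d_{k+1}$ gives
$$|g_{k+2}^T(c_j-x_{k+2})|\le|g_{k+2}|\operatorname{dist}(w,\mathcal Rd_{k+1})\le\eta_j,$$
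so case 1 comes next. The longest possible sequence of cases is 2, 4, 3, 1. □

### 2.4 Quadratic termination and rate of convergence

We first record Nesterov's estimate in the form that we need. Put
$$\Phi_j=f(u_j)-f^*+\frac\mu2|v_j-x^*|^2.$$

**Lemma 2.4.** *Let $g=\nabla f(x)$ satisfy $g^T(c_j-x)\ge-\eta_j$, and let $u_{j+1},v_{j+1}$ be given by (2.14). Then*
$$\Phi_{j+1}\le(1-\tau)\Phi_j+\eta_j,\qquad f(x)-f^*\le2\Phi_j+\eta_j.$$

**Proof.** Expanding the square, and using its convexity and $\tau^2/\mu=1/L$, we obtain
$$\frac\mu2|v_{j+1}-x^*|^2\le(1-\tau)\Big[\frac\mu2|v_j-x^*|^2-\tau g^T(v_j-x)\Big]+\tau\Big[\frac\mu2|x-x^*|^2-g^T(x-x^*)\Big]+\frac{|g|^2}{2L}.$$
By (2.4), the second bracket is at most $f^*-f(x)$. Add the inequality $f(u_{j+1})\le f(x)-|g|^2/(2L)$, and then use $f(x)\le f(u_j)-g^T(u_j-x)$. This gives
$$\Phi_{j+1}\le(1-\tau)\big[\Phi_j-(1+\tau)g^T(c_j-x)\big]\le(1-\tau)\Phi_j+\eta_j.$$

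By (2.5), the function $\sqrt{f-f^*}$ has Lipschitz constant $\sqrt{L/2}$. The point $(u_j+\tau x^*)/(1+\tau)$ has function value at most $f(u_j)$ and lies within $\tau|v_j-x^*|$ of $c_j$. Hence
$$\sqrt{f(c_j)-f^*}\le\sqrt{f(u_j)-f^*}+\sqrt{\mu/2}\,|v_j-x^*|\le\sqrt{2\Phi_j}.$$
Finally, convexity gives $f(x)\le f(c_j)+\eta_j$. □

**Theorem 2.2.** *Let $f$ satisfy (1.1), and let $x_k$ be generated by Algorithm 2.1 with $m\ge4$ and the given bounds $\mu,L$. Let $0<\varepsilon<1$.*

*(a) If $f$ is quadratic, then $x_k=x^*$ for some $k\le N$.*

*(b) If $k_0<\infty$, then for all $j\ge0$*
$$E_{k_0+4j}\le5\Big(1-\frac1{2\sqrt\kappa}\Big)^jE_0.$$

*(c) Whether or not $k_0$ is finite, $E_k\le\varepsilon E_0$ for all $k\ge C\sqrt\kappa\,\log^2(2\kappa)\log(2\kappa/\varepsilon)$.*

*(d) Suppose also that $\nabla^2f$ has Lipschitz constant $M$, and put $D=2\sqrt{E_0/\mu}$. As long as $E_k>\varepsilon E_0$, an iteration needs at most*
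$$C\log\big(2\kappa(1+MD/\mu)/\varepsilon\big)$$
*trial line searches. The value of $M$ need not be known.*

**Proof.** (a) The parameters are admissible and the line searches are exact, so Theorem 2.7 of [14] applies.

(b) We have $\Phi_0\le2E_0$ by (2.4), and $\eta_j\le\tau(1-\tau/2)^jE_0$ by (2.5). Every accepted point satisfies the hypothesis of Lemma 2.4, the first one because $c_0=x_{k_0}$. Induction gives
$$\Phi_j\le2(1-\tau/2)^jE_0. \tag{2.16}$$
The point accepted for the target $c_j$ therefore has error at most $5(1-\tau/2)^jE_0$. By Lemma 2.3 its index is at most $k_0+4j$, and the errors $E_k$ decrease.

(c) Let $K$ be the iteration bound of Theorem 2.1 for accuracy $\varepsilon/\kappa$, rounded up. It has the order stated in (1.2). If $k_0\le K$, then by (b) another $4\lceil2\sqrt\kappa\log(5/\varepsilon)\rceil$ iterations suffice.

Suppose that $k_0>K$ and that the method has not stopped. Then $g_0,\dots,g_K$ lie in a plane $\mathcal P$, and $x_0,\dots,x_K$ lie in $x_0+\mathcal P$. Let $f^*_{\mathcal P}\ge f^*$ be the minimum of $f$ on $x_0+\mathcal P$. The restriction of $f$ satisfies (1.1) and has the same gradients at these iterates. Applying (2.5) to $f$ and to its restriction, and then Theorem 2.1, we get
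$$E_K\le\frac{|g_K|^2}{2\mu}\le\kappa\,(f_K-f^*_{\mathcal P})\le\varepsilon\,(f_0-f^*_{\mathcal P})\le\varepsilon E_0.$$

(d) By (2.4) and (2.16), the level set $\{f\le f_0\}$ and all targets lie within distance $D$ of $x^*$. Write $X(d)=x+t(d)d$, so that $|t|\le2D$. Differentiating $\nabla f(X(d))^Td=0$ along a unit-speed curve on the sphere gives $|t'|\le3\kappa D$.

Thus $X$ and $G$ have Lipschitz constants $5\kappa D$ and $3\kappa MD$ with respect to arc length. The numerator of $\psi$ is at most $2LD$ in absolute value, and its denominator is at least $\mu$. Hence $\psi$ has Lipschitz constant
$$\Lambda=12\kappa^2D(1+MD/\mu).$$

Bisection therefore finds $e$ in at most $C\log(2+\Lambda/r_j)$ trials. The same bound holds for finding $\lambda$, if we at least halve $|\hat d_+-e|$ between trials. This distance is computed without evaluating $f$.

While $E_k>\varepsilon E_0$, the estimate for the last accepted point gives $(1-\tau/2)^j>\varepsilon/10$. Since $|g_0|\ge\mu D/\sqrt2$, we obtain $r_j\ge\varepsilon D/(30\kappa^2)$, and (d) follows. □

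The theorem assumes exact arithmetic. Large values of $\lambda$ can make $H_+$ ill conditioned, and we make no claim about the numerical efficiency of the rule.

## 3 Lower bound

In large dimension, the need for the factor $\sqrt\kappa$ follows from the quadratic examples in [9], [10]. These examples give nothing in fixed dimension, because the methods terminate on them. We show that the factor is needed for every $N\ge2$.

Dai [1] and Diao [3] used the fact that (2.3) determines planar iterates to construct nonconvex counterexamples. Our example is uniformly convex. Its construction from prescribed data follows the idea of smooth convex interpolation [13].

**Theorem 3.1.** *Let $N\ge2$. For every sufficiently large $n$ there are a point $x_0$ and a function $f\in C^\infty$, satisfying (1.1) with $\kappa\le Cn^2$, such that every method (2.1)–(2.2) with admissible parameters and exact line searches has*
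$$E_n\ge\frac{E_0}{26}\qquad\text{and}\qquad E_n\ge\frac{LR^2}{Cn},$$
*where $R$ is the diameter of $\{f\le f_0\}$.*

**Proof.** It suffices to treat $N=2$. For larger $N$, add half the squared norm of the other coordinates and start them at zero. They remain zero, because the steps lie in the span of the gradients.

Identify $\mathcal R^2$ with the complex plane, so that $u^Tv=\operatorname{Re}(\bar uv)$. In this proof the starting point has index $-1$.

(a) *The data.* Put $h=1/(2n)$, $\theta=\alpha h^2$ and $\phi=\pi/3+\theta$. The absolute constant $\alpha\in(0,1]$ is fixed in (b); until then, all $O(\cdot)$ terms are uniform in $\alpha$. Define $\omega,\xi,A$ by
$$e^{-\omega}=2\cos\phi,\qquad\xi=\frac{e^{-h}-\cos\phi}{\sin\phi},\qquad A=\frac{h+\xi\theta}{h+\omega}.$$
Then $\omega=\sqrt3\,\theta+O(\theta^2)$, $\xi=1/\sqrt3+O(h)$ and $A=1+O(\alpha h)$. For $0\le k\le n$ set
$$x_k=(1+i\xi)e^{k(-h+i\phi)},\qquad g_k=e^{k(-\omega+i\phi)},\qquad\varphi_k=Ae^{-k(h+\omega)}.$$
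These points run around a slowly shrinking hexagon. For the start, set
$$x_{-1}=x_0-10i,\qquad g_{-1}=-i\tan\phi,\qquad\varphi_{-1}=12.$$

With $\chi(t)=\cos t-\xi\sin t$, and for indices in $0,\dots,n$, we have
$$g_k^Tx_{k+j}=e^{-k(h+\omega)}e^{-jh}\chi(j\phi).$$
Moreover, $\chi(-\phi)=e^{-h}$ and $e^{-\omega+i\phi}-1=e^{2i\phi}$. Hence
$$g_{k+1}^Ts_k=0,\qquad y_k\text{ is a positive multiple of }g_{k+2}, \tag{3.1}$$
whenever the indices are in range. Both statements also hold for $k=-1$, since $s_{-1}=10i$ and $y_{-1}=1+i\tan\phi$.

(b) *Convexity of the data.* Put $\Delta_{kl}=\varphi_l-\varphi_k-g_k^T(x_l-x_k)$. For indices in $0,\dots,n$ we have $\Delta_{k,k+j}=e^{-k(h+\omega)}\Delta(j)$, where $|j|h\le1/2$ and
$$\Delta(j)=A\big(e^{-j(h+\omega)}-1\big)+1-e^{-jh}\chi(j\phi)=e^{-jh}\big(1-\chi(j\pi/3)\big)+O(\alpha h).$$
For $j\equiv1,2,3,4\pmod6$ we have $\chi(j\pi/3)\le O(h)$. For $j\equiv5$ we have $\chi(j\pi/3)=e^{-h}+O(\theta)$. We can therefore fix $\alpha$ so small that $\Delta(j)\ge h/4$ for all $j\not\equiv0$ and all large $n$.

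For $j\equiv0\pmod 6$ we have $\Delta(j)=W(j)$, where
$$W(t)=A\big(e^{-t(h+\omega)}-1\big)+1-e^{-th}\chi(t\theta).$$
The choice of $A$ gives $W(0)=W'(0)=0$. For $|t|h\le1/2$,
$$\begin{aligned}e^{th}W''(t)&=(h+\xi\theta)(h+\omega)e^{-t\omega}-(h^2-\theta^2)\chi(t\theta)+2h\theta\chi'(t\theta)\\&=h\theta(\sqrt3-\xi)(1-th)+O(\theta^2).\end{aligned}$$
Hence $W''\ge h\theta/4$ for large $n$, and $\Delta(j)\ge\alpha h^3j^2/8$. For these $j$, both $|x_{k+j}-x_k|$ and $|g_{k+j}-g_k|$ are $O(h|j|)$.

For $k\ge0$ we have $|x_k|\le1.2$, $|g_k|\le1$ and $\varphi_k-g_k^Tx_k=O(h)$. Therefore
$$\Delta_{k,-1}\ge12-11.2-O(h),\qquad\Delta_{-1,k}\ge-12+7.6\sqrt3>1.$$
All the data are bounded. Combining the cases, there is a number $\vartheta=h/C\le1/2$ such that
$$\Delta_{kl}\ge2\vartheta\big(|x_l-x_k|^2+|g_l-g_k|^2\big),\qquad-1\le k,l\le n. \tag{3.2}$$

(c) *The function.* Put $\tilde x_k=x_k-\vartheta g_k$ and
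$$F(x)=\max_{-1\le k\le n}\Big\{\varphi_k-\frac\vartheta2|g_k|^2+g_k^T(x-\tilde x_k)+\frac\vartheta2|x-\tilde x_k|^2\Big\}.$$
At $\tilde x_l$, piece $l$ exceeds piece $k\ne l$ by
$$\Delta_{kl}-\frac\vartheta2|g_l-g_k|^2-\frac\vartheta2|\tilde x_l-\tilde x_k|^2,$$
which is positive by (3.2). Thus $F$ is $\vartheta$-strongly convex, and it is quadratic near each $\tilde x_k$, with $\nabla F(\tilde x_k)=g_k$.

The Moreau envelope $\min_u\{F(u)+|u-x|^2/(2\vartheta)\}$ is strongly convex with $\mu=\vartheta/(1+\vartheta^2)$, and its gradient has Lipschitz constant $L=1/\vartheta$. At $x_k$ the minimum is attained at $\tilde x_k$. The envelope therefore has value $\varphi_k$ and gradient $g_k$ there, and it is quadratic nearby.

Let $f$ be its convolution with a smooth even probability density of sufficiently small support. This preserves $\mu$, $L$ and the gradients at the points $x_k$, and changes all values by at most $h$. Hence $f\in C^\infty$, $L\le Cn$ and $\kappa\le Cn^2$.

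(d) *The iterates.* The first direction $-g_{-1}$ is parallel to $s_{-1}$. If the method has reached $x_k$ from $x_{k-1}$, with $k<n$, its next direction is orthogonal to $y_{k-1}$. By (3.1) it is orthogonal to $g_{k+1}$, and hence parallel to $s_k$. In each case $x_{k+1}$ is stationary on the search line, so it is the unique minimizer on that line. The method therefore visits $x_{-1},x_0,\dots,x_n$.

We have $f(0)\le F(0)+h\le O(h)$. The tangent planes at $x_0,\dots,x_5$ give $f(x)\ge|x|/2-O(h)$. Thus $f^*=O(h)$ and $R\le50$. For large $n$ the initial error is at most $13$, while every visited point has error at least $e^{-1/2}-O(h)\ge1/2$. Both inequalities follow. □

The first inequality shows that the exponent $1/2$ in Theorems 2.1 and 2.2 is the best possible for the family. The second shows that no admissible parameter rule with exact line searches has a bound $O(LR^2/k^2)$ independent of $\mu$. We do not know whether the additional logarithmic factors in (1.2), which arise only from the planar iterations, can be removed.
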